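# A Sharp Threshold for Efficient and Tight State and Model Estimation in Linear Plants with Unknown Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an interval observer that estimates the state and learns the unknown dynamics can be both computationally efficient and tight. We consider a fixed linear plant with an unknown $\kappa$-Lipschitz term, an arbitrary known additive input, states confined to a box, and noise bounded by $\delta$. The answer is governed by a critical constant $\kappa^*$, computed from the known matrices by linear algebra. For $\kappa<\kappa^*$, the problem has a hidden convexity. We obtain an observer that runs in time polynomial in the data length and $1/\delta$. On every data record, its state and model intervals lie inside the exact ones for an inflated noise bound. The inflation factor is constant if the plant has no invariant zero on the unit circle, and polynomial in the horizon otherwise. At $\kappa=\kappa^*$, the same holds with a square-root loss. For $\kappa>\kappa^*$, provided the unknown term affects the output, it is NP-hard to tell whether the exact state interval has width $O(\delta)$ or at least a constant. Under the Exponential Time Hypothesis, constant inflation then costs $2^{\Theta(\delta^{-n})}$ time in dimension $n$, as much as enumerating all models.

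## I. Introduction

Safety-critical applications need guaranteed state bounds even when part of the dynamics is unknown. State estimation and model learning are then coupled. Bounding the state requires a model, and the model must be learned at states that are themselves uncertain. The best possible bounds come from all trajectories and models consistent with the data, and this set is generally not convex.

*Literature review.* When the argument of an unknown Lipschitz function is measured, set membership methods bound the function by explicit envelopes [3], [4]. Khajenejad, Jin and Yong [2] built such envelopes from the output of an interval observer, using online optimization. Khajenejad and Jin [1] replaced that optimization by closed-form bounds and fixed gains. In their experiment, the running time fell from about 1081 seconds to 0.12 seconds, but the intervals became wider. Neither paper bounds the distance from the exact intervals, and their comparison raises the question of whether this trade-off is unavoidable.

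Unmeasured internal signals have also been treated by iterative schemes [5] and, for parametric models, by semidefinite relaxations [6]. The closest hardness result is due to Sznaier [7], who proved that set membership identification of Hammerstein and Wiener systems is NP-hard in general. Recent work tightens state bounds by subdivision for known models [8], adapts neural interval observers [9], and gives probabilistic guarantees for unknown dynamics with an injective sensor matrix [10]. To our knowledge, no earlier result identifies the individual plants that admit efficient and tight joint estimation.

*Contributions.* We give such a classification for plants whose known part is linear, whose state stays in a box, and whose known additive input is arbitrary.

First, we identify a constant $\kappa^*\in[0,\infty]$ up to which joint estimation reduces to polynomially many convex programs. Suppose $\kappa<\kappa^*$ and there are no unit-circle zeros. Then the resulting observer is, on every record, at least as tight as any correct observer run with a constant multiple of the noise bound. No minimum-phase, matching or excitation condition is needed. Left-invertible plants have $\kappa^*=\infty$, so every Lipschitz constant is allowed.

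Second, we prove that the threshold is exact for every such plant whose unknown term affects the output. Above $\kappa^*$, unless $\mathrm P=\mathrm{NP}$, every efficient correct observer returns intervals of constant width on some records that determine the state to within $O(\delta)$. Under the Exponential Time Hypothesis (ETH), enumerating models is then essentially the fastest way to achieve constant noise inflation.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm of a vector or sequence. An interval is a set $\{z:\underline z\le z\le\overline z\}$. The smallest interval containing $X$ is $\operatorname{hull}X$, and the length of its longest side is $\operatorname{wid}X$. Constants $c,c_1,c_2$, and those in $O(\cdot)$, depend only on the plant.

**Proposition 1** (Kirszbraun [11]). *A $\kappa$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $\kappa$-Lipschitz extension to the whole space.*

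**Proposition 2** (Ellipsoid method [12]). *In polynomial time, one can find a point of a rational polytope or decide that it is empty. The minimum over that polytope of a maximum of rational convex quadratic functions can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proposition 3** ([13], [14]). *Deciding whether a connected graph with $N$ edges is 3-colorable is NP-complete. Under ETH, it cannot be done in time $2^{o(N)}$.*

## III. Problem Formulation

***System Assumptions.*** Consider the partially unknown system

$$
z_{k+1}=Az_k+u_k+Gh(z_k)+w_k,\qquad y_k=Cz_k+v_k. \tag{1}
$$

The state lies in $\mathcal Z=\prod_{i=1}^n[-\bar z_i,\bar z_i]$, where $\bar z_i>0$. The initial state lies in a known, possibly degenerate, interval $\mathcal Z_0\subseteq\mathcal Z$. The input $u_k\in\mathbb R^n$ is known and arbitrary. The unknown map $h:\mathbb R^n\to\mathbb R^p$ satisfies $\|h(z)-h(z')\|\le\kappa\|z-z'\|$.

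**Assumption 1.** The plant data $A,G,C,\mathcal Z$ and $\kappa>0$ are fixed and rational, and $G$ has full column rank.

**Assumption 2.** The unknown term affects the output: $CA^jG\ne0$ for some $j\ge0$.

Assumption 2 is needed only for the lower bounds.

**Definition 1** (Records and Exact Sets). A *record* of horizon $K\ge1$ consists of rational data $\mathcal Z_0$, $u_0,\dots,u_{K-1}$ and $y_0,\dots,y_K$. A *$\tau$-explanation* of the record consists of a $\kappa$-Lipschitz map $h$ and states $z_0\in\mathcal Z_0$, $z_1,\dots,z_K\in\mathcal Z$ that satisfy (1) with $\|w_k\|_\infty,\|v_k\|_\infty\le\tau$. For a query point $q\in\mathcal Z$, let $\mathcal X_\tau$ be the set of pairs $(z_K,h(q))$ over all $\tau$-explanations. Let $X_\tau$ be the corresponding set of states $z_K$.

**Definition 2** (Correct, Tight and Efficient Observers). An *interval observer* is an algorithm that receives a rational $\delta\in(0,1]$, a record having a $\delta$-explanation, and a rational $q\in\mathcal Z$. It returns an interval $\mathcal I\subset\mathbb R^{n+p}$. The observer is

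- *correct* if always $\mathcal X_\delta\subseteq\mathcal I$;
- *$\tau$-tight*, for a function $\tau=\tau(K,\delta)$, if always $\mathcal I\subseteq\operatorname{hull}\mathcal X_\tau$;
- *polynomially tight* if it is $\alpha_0K^{\alpha_1}\delta^{\alpha_2}$-tight for some $\alpha_0,\alpha_2>0$ and $\alpha_1\ge0$;
- *efficient* if its running time is polynomial in the input length and $1/\delta$.

Correctness is the usual framer property. Tightness says that the observer is no more conservative than exact estimation with noise bound $\tau$. The observer may use the entire past record.

**Problem 1.** For which plants does a correct, efficient and polynomially tight interval observer exist?

## IV. Efficient and Tight Interval Observers

### A. The Critical Lipschitz Constant

An *invisible motion* is a finitely supported sequence $(e_k,\zeta_k)_{k\in\mathbb Z}$ with

$$
e_{k+1}=Ae_k+G\zeta_k,\qquad Ce_k=0 .
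$$

Adding it to the states and to the values of $h$ leaves the inputs and outputs unchanged.

**Definition 3** (Critical Lipschitz Constant). Let $\mathcal S\subseteq\mathbb R^{n+p}$ be the subspace of values $(e_0,\zeta_0)$ of invisible motions. Define

$$
\kappa^*\triangleq\min\{\|\zeta\|:(e,\zeta)\in\mathcal S,\ \|e\|=1\},\qquad \min\emptyset\triangleq\infty .
$$

Invisible motions with a given support solve a rational linear system. Hence $\mathcal S$ is a rational subspace, and the orthogonal projector $P$ onto $\mathcal S^\perp$ is rational. In the language of geometric control [15], $\mathcal S=\{(e,\zeta):e\in\mathcal R,\ Ae+G\zeta\in\mathcal R\}$, where $\mathcal R$ is the largest controllability subspace in $\ker C$. Thus $\kappa^*$ is obtained from standard subspace recursions and a singular value computation.

Write the Smith form of the system matrix as

$$
\Sigma(\lambda)\triangleq\begin{bmatrix}\lambda I-A&-G\\ C&0\end{bmatrix}
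=U(\lambda)\begin{bmatrix}\operatorname{diag}(\psi_1,\dots,\psi_r)&0\\0&0\end{bmatrix}V(\lambda),
$$

with $U,V$ real and unimodular. Let $m$ be the largest multiplicity of a root of modulus one in any $\psi_i$. We set $m=0$ if there is no such root, that is, if there is no invariant zero on the unit circle.

The plant is *left invertible* if $r=n+p$. By the Smith form, this holds exactly when there is no nonzero invisible motion. Since $G$ is injective, it is equivalent to $\kappa^*=\infty$.

The first lemma shows that nearly invisible motions stay close to $\mathcal S$. It uses both ends of the time window, as in noncausal inversion of nonminimum-phase systems [16].

**Lemma 1** (Nearly Invisible Motions). *Let $s_k=(e_k,\zeta_k)$ vanish outside $0\le k\le K$. Suppose $\|e_{k+1}-Ae_k-G\zeta_k\|\le\delta$ and $\|Ce_k\|\le\delta$ for all $k\in\mathbb Z$. Then $\|Ps_k\|=O(K^m\delta)$ for all $k$.*

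*Proof.* Let $\sigma$ be the forward shift and put $x=V(\sigma)s$. Since $U^{-1}$ is polynomial, $\|\psi_i(\sigma)x_i\|_\infty=O(\delta)$ for $i\le r$. All sequences below are supported in a window of length $O(K)$. Any such scalar sequence $\varphi$ satisfies

$$
\|\varphi\|_\infty\le
\begin{cases}
\big|1-|\lambda|\big|^{-1}\,\|(\sigma-\lambda)\varphi\|_\infty,&|\lambda|\ne1,\\
O(K)\,\|(\sigma-\lambda)\varphi\|_\infty,&|\lambda|=1.
\end{cases}
$$

The first bound is the reverse triangle inequality. The second follows by summing $|\varphi_{k+1}|-|\varphi_k|\le\|(\sigma-\lambda)\varphi\|_\infty$.

For a root $\lambda$ of $\psi_i$ of multiplicity $\mu$, factor $\psi_i(\sigma)=(\sigma-\lambda)^\mu\psi_{i,\lambda}(\sigma)$. Applying the bounds $\mu$ times gives $\|\psi_{i,\lambda}(\sigma)x_i\|_\infty=O(K^m\delta)$. The polynomials $\psi_{i,\lambda}$ have no common root, so Bézout's identity gives $\|x_i\|_\infty=O(K^m\delta)$. If $\psi_i$ is constant, this bound is immediate.

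Set the first $r$ components of $x$ to zero and apply $V^{-1}(\sigma)$. The result is an invisible motion within $O(K^m\delta)$ of $s$. By shift invariance, all its values lie in $\mathcal S$. ∎

### B. Observer Design for $\kappa\le\kappa^*$

Define the indefinite quadratic form

$$
Q(e,\zeta)\triangleq\|\zeta\|^2-\kappa^2\|e\|^2 .
$$

Two points $s,s'\in\mathbb R^{n+p}$ are *compatible* if $Q(s-s')\le0$. By Proposition 1, pairwise compatible points lie on the graph of a $\kappa$-Lipschitz map. We need a robust version of this fact.

**Lemma 2** (Approximate Interpolation). *Suppose finitely many points $s_i=(z_i,\eta_i)$ satisfy $Q(s_i-s_j)\le2\omega$ for all $i,j$. Then some $\kappa$-Lipschitz map $h$ satisfies $\|h(z_i)-\eta_i\|\le\sqrt\omega$ for all $i$.*

*Proof.* Lift $z_i$ to $\tilde z_i=(z_i,\kappa^{-1}\sqrt\omega\,\mathbf e_i)$, where the $\mathbf e_i$ are orthonormal vectors in additional coordinates. Then $\|\eta_i-\eta_j\|\le\kappa\|\tilde z_i-\tilde z_j\|$. Extend $\tilde z_i\mapsto\eta_i$ to a $\kappa$-Lipschitz map $H$, and take $h(z)=H(z,0)$. ∎

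The design rests on two facts. The form $Q$ is positive semidefinite on $\mathcal S$ exactly when $\kappa\le\kappa^*$. Also, once the first and last states are nearly fixed, Lemma 1 leaves little freedom outside $\mathcal S$. We can therefore convexify the remaining directions at small cost. This step borrows from Finsler's lemma, quadratic underestimation [17], and the gridding of a few nonconvex directions [18].

Since $Gh(z_0)=z_1-Az_0-u_0-w_0$, every $\delta$-explanation satisfies $h(\mathcal Z)\subseteq\mathcal H$. Here $\mathcal H$ is a cube of constant size centered at $-(G^\top G)^{-1}G^\top u_0$. Divide $\mathcal Z_0$, $\mathcal Z$ and $\mathcal H$ into closed cells with sides at most $\delta$.

For each of the $O(\delta^{-2n-p})$ triples of cells $(B_0,B_K,B_q)$, let $\mathcal P$ be the polytope of all $(z_0,\dots,z_K,\eta_0,\dots,\eta_{K-1},\eta_q)$ with

$$
\begin{gathered}
z_k\in\mathcal Z,\qquad z_0\in B_0,\qquad z_K\in B_K,\qquad \eta_q\in B_q,\\
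\|z_{k+1}-Az_k-u_k-G\eta_k\|_\infty\le\delta,\qquad \|y_k-Cz_k\|_\infty\le\delta .
\end{gathered}
$$

For a point $s\in\mathcal P$, write $s_k=(z_k,\eta_k)$ for $k<K$, and $s_K=(q,\eta_q)$. Any two points $s,\hat s\in\mathcal P$ satisfy

$$
\|P(s_k-\hat s_k)\|\le\gamma\triangleq c\min\{K^m\delta,1\},\qquad 0\le k\le K, \tag{2}
$$

for a suitable rational $c$. For $k=K$ this is immediate. For $k<K$, apply Lemma 1 to the difference of the two trajectories, extended by zero. The residuals at the two ends are $O(\delta)$ because $B_0$ and $B_K$ are small. The cap at a constant holds because $\mathcal Z$ is bounded and $G$ is injective.

If $\kappa<\kappa^*$, set $\epsilon=0$ and fix a rational $\lambda_0>0$ with $Q(s)\ge\lambda_0\|s\|^2$ on $\mathcal S$. If $\kappa=\kappa^*$, set $\epsilon=\gamma$ and $\lambda_0=0$. With $b_0=\max\{1,\kappa^2\}$, let

$$
M=b_0+\frac{b_0^2}{\lambda_0+\epsilon},\qquad
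\omega=4M\gamma^2+\epsilon(1+\kappa^2)(\operatorname{diam}\mathcal Z)^2 .
$$

**The observer.** For each triple with $\mathcal P\neq\emptyset$, find a point $\hat s\in\mathcal P$. Writing $s_{ij}=s_i-s_j$, compute

$$
\min_{s\in\mathcal P}\ \max_{0\le i<j\le K}\ \Big[Q(s_{ij})+\epsilon\|s_{ij}\|^2+M\|P(s_{ij}-\hat s_{ij})\|^2\Big] \tag{3}
$$

to accuracy $\omega/2$. Accept the triple if the computed value is at most $3\omega/2$. Return $\operatorname{hull}\widehat{\mathcal X}$, where $\widehat{\mathcal X}$ is the union of the sets $B_K\times B_q$ over the accepted triples.

**Theorem 1** (Efficiency, Correctness & Tightness). *Suppose Assumption 1 holds and $\kappa\le\kappa^*$. Then the observer is efficient, and on every record with a $\delta$-explanation,*

$$
\mathcal X_\delta\subseteq\widehat{\mathcal X}\subseteq\mathcal X_\tau,\qquad
\tau=\begin{cases}O(K^m\delta),&\kappa<\kappa^*,\\ O\big(\sqrt{K^m\delta}\big),&\kappa=\kappa^*.\end{cases}
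$$

*Proof.* *Efficiency.* Split $x\in\mathbb R^{n+p}$ as $x'+x''$, with $x'\in\mathcal S$ and $x''=Px$. Then

$$
Q(x)+\epsilon\|x\|^2+M\|Px\|^2\ge(\lambda_0+\epsilon)\|x'\|^2-2b_0\|x'\|\|x''\|+(M-b_0)\|x''\|^2\ge0 .
$$

Hence each bracket in (3) is convex, and Proposition 2 applies to each of the polynomially many triples.

*Correctness.* A $\delta$-explanation gives a point $s$ of some $\mathcal P$, with $\eta_k=h(z_k)$ and $\eta_q=h(q)$. It satisfies $Q(s_{ij})\le0$ and $\|s_{ij}\|^2\le(1+\kappa^2)(\operatorname{diam}\mathcal Z)^2$. By (2), every bracket is at most $\omega$, so the triple is accepted.

*Tightness.* For an accepted triple, a minimizer of (3) satisfies $Q(s_{ij})\le2\omega$ for all $i,j$. Take $h$ from Lemma 2. Given any $(z,\eta)\in B_K\times B_q$, replace $z_K$ by $z$ and add the constant $\eta-h(q)$ to $h$. This constant is $O(\delta+\sqrt\omega)$. The result is therefore an $O(\delta+\sqrt\omega)$-explanation with $(z_K,h(q))=(z,\eta)$. Finally, $\omega=O(\gamma^2)$ if $\kappa<\kappa^*$, and $\omega=O(\gamma)$ if $\kappa=\kappa^*$. ∎

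**Remark 1.** Let $\kappa<\kappa^*$ and $m=0$, so that $\tau=c\delta$. The returned interval then lies inside that of every correct observer run with noise bound $c\delta$, whatever its cost. Any width guarantee of such an observer, including input-to-state stability, is inherited with $\delta$ replaced by $c\delta$.

For arbitrary $\kappa$, one can enumerate models instead. The count is the usual entropy bound for Lipschitz functions.

**Lemma 3** (Model Enumeration). *Under Assumption 1, there is a correct, $O(\delta)$-tight observer whose running time is $2^{O(\delta^{-n})}$ times a polynomial in the input length.*

*Proof.* Let $z^i$ be the $O(\delta^{-n})$ cell centers of $\mathcal Z$. List all tables $(g_i)$ with entries in $\delta\mathbb Z^p$ that lie within $c\delta$ of $\mathcal H$ and differ by at most $c\delta$ on adjacent cells. There are $O(\delta^{-p})$ choices for the first entry and $O(1)$ for each further entry, hence $2^{O(\delta^{-n})}$ tables.

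For each table, minimize $\max_{i,j}Q(z^i-z^j,\eta_i-\eta_j)$ over $\|\eta_i-g_i\|_\infty\le\delta$, to accuracy $\delta^2$. This problem is convex because the $z^i$ are fixed. Keep the table if the computed value is at most $\delta^2$. For large enough $c$, the rounded table of every $\delta$-explanation is kept. By Lemma 2, every kept table is within $O(\delta)$ of a $\kappa$-Lipschitz map.

For each kept table, consider sequences of cells that start at a cell meeting $\mathcal Z_0$ and whose centers satisfy (1) within $c\delta$, with the table in place of $h$. Dynamic programming finds their possible final cells. Pair each final cell with the cube of radius $c\delta$ around the table entry for a cell containing $q$, and return the hull of all these products. They cover $\mathcal X_\delta$. As in Theorem 1, they lie in $\mathcal X_{O(\delta)}$. ∎

### C. Hardness for $\kappa>\kappa^*$

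Throughout this subsection, Assumptions 1 and 2 hold and $\kappa>\kappa^*$. Fix a rational invisible motion $(e_t^*,\zeta_t^*)$ whose value $(e^*,\zeta^*)$ at $t=0$ satisfies

$$
g\triangleq\kappa\|e^*\|-\|\zeta^*\|>0 .
$$

Fix $L\ge n$ such that this motion vanishes for $|t|\ge L$. Since $e^*\ne0$, $Ce^*=0$ and $C\ne0$, we have $n\ge2$.

Let $j<n$ be the least index with $CA^jG\ne0$, and let $C_i$ be a row of $C$ with $C_iA^jG\neq0$. Define

$$
a^\top=\frac{C_iA^jG}{\|C_iA^jG\|},\qquad f^\top=-\frac{C_iA^{j+1}}{\|C_iA^jG\|}.
$$

Suppose a sequence satisfies $e_{k+1}=Ae_k+G\zeta_k+O(\tau)$ and $Ce_k=O(\tau)$ up to time $K$. Expanding $C_ie_{k+j+1}$ and using the minimality of $j$ gives

$$
a^\top\zeta_k=f^\top e_k+O(\tau),\qquad k\le K-n. \tag{4}
$$

In particular, $a^\top\zeta^*=f^\top e^*$. The next lemma shows that finitely many Lipschitz inequalities, combined with (4), can confine a vector to prescribed multiples of $e^*$.

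**Lemma 4** (Tests for Finite Sets). *Let $T\subset\mathbb Z$ be finite and nonempty, and let $\Lambda$ be a positive integer. There are $c_T>0$ and finitely many pairs $(b,\beta)\in\mathbb R^n\times\mathbb R^p$ with algebraic entries, called tests, such that:*

*(a) every test satisfies $\|\beta+t\zeta^*\|\le\kappa\|b+te^*\|$ for all $t\in T$;*

*(b) for every $\|\xi\|\le\Lambda$, some test satisfies*

$$
F_{b,\beta}(\xi)\triangleq|a^\top\beta+f^\top\xi|-\kappa\|b+\xi\|\ \ge\ c_T\operatorname{dist}(\xi,Te^*).
$$

*Proof.* *Points near $Te^*$.* Let $R=g/(2\kappa)$. For $t_0\in T$ and each signed coordinate vector $\hat b$, include the tests

$$
b=-t_0e^*+R\hat b,\qquad \beta=-t_0\zeta^*\pm\kappa Ra .
$$

Property (a) holds with equality at $t=t_0$. For $|t-t_0|\ge1$,

$$
\|\beta+t\zeta^*\|\le\kappa R+|t-t_0|\|\zeta^*\|\le\kappa\big(|t-t_0|\|e^*\|-R\big)\le\kappa\|b+te^*\| .
$$

Let $\xi=t_0e^*+\Delta$ with $\|\Delta\|\le R/\sqrt n$. Choose the sign so that $|\pm\kappa R+f^\top\Delta|\ge\kappa R$, and choose $\hat b$ with $\hat b^\top\Delta\le-\|\Delta\|/\sqrt n$. Since $\|R\hat b+\Delta\|\le R+\hat b^\top\Delta+\|\Delta\|^2/(2R)$, we get $F_{b,\beta}(\xi)\ge\kappa\|\Delta\|/(2\sqrt n)$. This proves (b) near $Te^*$.

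By continuity and compactness, it now suffices to find, for each $\xi\notin Te^*$, one pair that satisfies (a) and has $F_{b,\beta}(\xi)>0$.

*Points $\xi=t_0e^*$ with $t_0\in\mathbb R\setminus T$.* Let $\rho=g\operatorname{dist}(t_0,T)$, $b=-t_0e^*$ and $\beta=-t_0\zeta^*+\rho a$. The triangle inequality gives (a), and $F_{b,\beta}(\xi)=\rho>0$.

*Points $\xi\notin\mathbb Re^*$.* We have $|f^\top e^*|\le\|\zeta^*\|<\kappa\|e^*\|$. So the plane spanned by $e^*$ and $\xi$ contains two unit vectors $\hat b$ with $\kappa\hat b^\top e^*=f^\top e^*$. They give different values of $\hat b^\top\xi$, so one of them has $(f-\kappa\hat b)^\top\xi\ne0$. Take $b=\rho\hat b$ and $\beta=\kappa\rho a$. For all real $t$,

$$
\|\beta+t\zeta^*\|^2-\kappa^2\|b+te^*\|^2=t^2Q(e^*,\zeta^*)\le0, \tag{5}
$$

which gives (a). Moreover,

$$
(a^\top\beta+f^\top\xi)^2-\kappa^2\|b+\xi\|^2=2\kappa\rho(f-\kappa\hat b)^\top\xi+(f^\top\xi)^2-\kappa^2\|\xi\|^2 .
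$$

This is positive for a suitable real $\rho$.

Finally, fix the number of tests and a rational $c_T$. Properties (a) and (b) are then a first-order statement with algebraic coefficients. By Tarski's transfer principle, the tests can be chosen algebraic. ∎

**Theorem 2** (Constant-Gap Hardness). *Suppose Assumptions 1 and 2 hold and $\kappa>\kappa^*$. There are $c_1,c_2>0$ and a polynomial-time construction with the following properties. Given a connected graph with $N\ge1$ edges and a rational $0<\delta\le c_1N^{-1/n}$, it produces a record that has a $\delta$-explanation. The horizon $K=\Theta(N)$ does not depend on $\delta$. Moreover:*

*(i) if the graph is 3-colorable, then $\operatorname{wid}X_\delta\ge c_1$;*

*(ii) otherwise, $\operatorname{wid}X_\tau\le c_2\tau$ for every $\tau\in[\delta,c_1N^{-1/n}]$.*

*Proof.* We store discrete variables as amplitudes of the invisible motion. Because $h$ does not change with time, revisiting the same states reproduces the same amplitude. The tests of Lemma 4 then impose constraints between amplitudes.

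*Step 1: A constraint system.* Let $J$ be the least positive integer with $7^{Jn}\ge N$. Introduce variables $x_\nu\in\{0,\dots,6\}$:

- one chain variable at each level $0,\dots,J-1$;
- one variable at level $J$ for each edge;
- one variable at level $J+1$ for each vertex.

The edge values $1,\dots,6$ encode the ordered pairs of distinct colors from $\{1,2,3\}$. Require consecutive chain variables to be equal, and the last one to equal one chosen edge variable. For an edge and each of its endpoints, require that either both variables are zero, or the edge value is nonzero and the endpoint has the color it prescribes.

The zero assignment is a solution. By connectivity, all variables are nonzero in any other solution. Such a solution exists exactly when the graph is 3-colorable.

Give a variable $\nu$ of level $i$ the *scale* $\theta_\nu=7^{-i}\theta_0$, where the constant $\theta_0$ is fixed in Step 2. All scales are at least $\theta_0N^{-1/n}/49$. Each constraint joins adjacent levels, and $(x,x')\mapsto7x-x'$ is injective on $\{0,\dots,6\}^2$. Each constraint can therefore be written as

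$$
\theta_\nu x_\nu-\theta_{\nu'}x_{\nu'}\in\theta T,\qquad T\subseteq\{-6,\dots,42\}, \tag{6}
$$

with $\theta=\theta_{\nu'}=\theta_\nu/7$. We also include each domain constraint in the form (6), using $\theta=\theta_\nu$, $T=\{0,\dots,6\}$ and a dummy index $\nu'=\varnothing$ whose term is zero.

*Step 2: Placement in the state space.* Fix rational constants $E\ge6\max_t(\|e_t^*\|+\|\zeta_t^*\|)$ and $\mu=2E(1+1/\kappa)$. Each variable receives a center $\chi_\nu$ and points

$$
\chi_{\nu,t}=\chi_\nu+t\mu\theta_\nu\mathbf e_1,\qquad |t|\le L,
$$

where $\mathbf e_1$ is the first coordinate vector. For any $\kappa$-Lipschitz $h$, define

$$
\xi_{\nu,-L}=0,\qquad \xi_{\nu,t+1}=A\xi_{\nu,t}+Gh(\chi_{\nu,t}+\xi_{\nu,t}),\qquad \xi_\nu\triangleq\xi_{\nu,0}, \tag{7}
$$

and put $\xi_\varnothing=0$. If $\|h(\chi_\nu)\|\le\theta_\nu$, then $\|h(\chi_{\nu,t}+\xi)\|\le(1+\kappa L\mu)\theta_\nu+\kappa\|\xi\|$. Hence

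$$
\|h(\chi_\nu)\|\le\theta_\nu\ \Longrightarrow\ \|\xi_\nu\|\le\Lambda\theta_\nu, \tag{8}
$$

for an integer $\Lambda$ independent of $N$ and $\theta_0$. For each of the finitely many possible sets $T$, fix tests from Lemma 4 with radius $8\Lambda$.

Give every variable its own ball of radius $D(1+1/\kappa)\theta_\nu$ around $\chi_\nu$. Give every test of every constraint (6) its own ball of radius $D(1+1/\kappa)\theta$. Here $D$ is a constant exceeding $L\mu+E$ and every value of $\|b\|+\|\beta\|+7E$.

Let $z^+$ be a vertex of $\mathcal Z$ that minimizes $f^\top z$ over $\mathcal Z$. Since $n\ge2$, the interior of $\mathcal Z$ contains a nonzero point orthogonal to $z^+$. Around it, fix a closed cube $\mathcal W\subset\mathcal Z$ whose distance from each of $\pm z^+$ exceeds $\|z^+\|$.

There are $O(1)$ balls of each scale larger than $7^{-J}\theta_0$, so their diameters sum to $O(\theta_0)$. The other $O(N)$ balls have radius $O(\theta_0N^{-1/n})$, so they fit on a grid in a cube of side $O(\theta_0)$. Choose a rational constant $\theta_0$ small enough that all balls fit disjointly in $\mathcal W$, with rational centers, and that

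$$
\kappa\|z^+\|+D\theta_0\le\kappa\|z\pm z^+\|\qquad\text{for all }z\in\mathcal W. \tag{9}
$$

*Step 3: The record.* We list nominal pairs $(z_k^\circ,\eta_k^\circ)$. Call $s^+=(z^+,\kappa\|z^+\|a)$ a *reset*. An *anchor at $\chi$* is the block $s^+,(\chi,0)$. A *probe of $\nu$ at $s$* is the block

$$
s^+,\ (\chi_{\nu,-L},0),\dots,(\chi_{\nu,-1},0),\ s,\ (\chi_{\nu,1},0),\dots,(\chi_{\nu,L},0).
$$

The entries after its reset are indexed by $t=-L,\dots,L$. The nominal sequence consists, in order, of:

1. the pairs $-s^+$ and $s^+$, at times $0$ and $1$;
2. an anchor at $\chi_\nu$ for every variable;
3. for every test $(b,\beta)$ of every constraint (6), with ball center $\chi$, a probe of $\nu$ at $(\chi+\theta b,\theta\beta)$ and a probe of $\nu'$ at $(\chi,0)$, the latter replaced by an anchor at $\chi$ if $\nu'=\varnothing$;
4. a probe of the level-zero variable $\nu_0$ at $(\chi_{\nu_0},0)$, stopped at index $t=0$, which is time $K$.

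Set $\mathcal Z_0=\{-z^+\}$. Let $u_k$ and $y_k$ be rational approximations, within $\delta$, of $z_{k+1}^\circ-Az_k^\circ-G\eta_k^\circ$ and $Cz_k^\circ$. Only finitely many fixed algebraic constants occur, so this takes polynomial time. Clearly $K=\Theta(N)$.

*Step 4: Every solution gives an explanation.* Given a solution $x$, add $\theta_\nu x_\nu(e_t^*,\zeta_t^*)$ to the entry of index $t$ in every probe of $\nu$. The resulting pairs $(z_k,\eta_k)$ satisfy (1), with $\eta_k$ in place of $h(z_k)$, up to the rounding error $\delta$. We check that the pairs with $k<K$ are compatible.

In the ball of a variable $\nu$, all probes produce the same pair at a given index $t\neq0$, and the anchor supplies $(\chi_{\nu,0},0)$. Pairs with different indices have states at least $(\mu-2E)\theta_\nu=2E\theta_\nu/\kappa$ apart. Their values differ by at most $2E\theta_\nu$.

The ball of a test contains two pairs. Their difference is $\theta(b+te^*,\beta+t\zeta^*)$ with $t\in T$, so Lemma 4(a) applies.

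In a ball of scale $\theta$, states lie within $D\theta$ of the center and values have norm at most $D\theta$. Pairs from different balls, of scales $\theta$ and $\theta'$, thus have states at least $D(\theta+\theta')/\kappa$ apart. Their values differ by at most $D(\theta+\theta')$.

Finally, $s^+$ and $-s^+$ are compatible with each other, and with all other pairs by (9).

Proposition 1 now gives a $\delta$-explanation with $z_K=\chi_{\nu_0}+\theta_0x_{\nu_0}e^*$. The zero solution shows that an explanation always exists. If the graph is 3-colorable, a nonzero solution gives $\operatorname{wid}X_\delta\ge\theta_0\|e^*\|_\infty$. This proves (i) for small enough $c_1$.

*Step 5: Every explanation gives a solution.* Take a $\tau$-explanation with $\delta\le\tau\le c_1N^{-1/n}$. Put $e_k=z_k-z_k^\circ$ and $\zeta_k=h(z_k)-\eta_k^\circ$. Then

$$
e_0=0,\qquad e_{k+1}=Ae_k+G\zeta_k+O(\tau),\qquad Ce_k=O(\tau). \tag{10}
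$$

Since $L\ge n$, equation (4) applies at all times up to the last reset.

At a reset time $k$, the choice of $z^+$ gives $f^\top e_k\ge0$. Comparing with time $0$ and using (4),

$$
\kappa\|z_k+z^+\|\ge a^\top\big(h(z_k)-h(z_0)\big)\ge2\kappa\|z^+\|-O(\tau).
$$

On the other hand, $z_k\in\mathcal Z$ implies

$$
\|z_k+z^+\|^2=\sum_i(2\bar z_i-|e_{k,i}|)^2\le4\|z^+\|^2-2\sum_i\bar z_i|e_{k,i}| .
$$

Thus $e_k=O(\tau)$ at every reset. Times $1$ and $2$ are both resets, so (10) and the injectivity of $G$ give $\zeta_1=O(\tau)$. Lipschitz continuity then gives $\zeta_k=O(\tau)$ at every reset, and hence $e_{k+1}=O(\tau)$. These bounds do not depend on $k$ or $N$.

The second entry of an anchor lies between two resets, so both $e_k$ and $\zeta_k$ are $O(\tau)$ there. In particular, $h(\chi_\nu)=O(\tau)$. For small enough $c_1$, (8) therefore applies to every variable.

In a probe of $\nu$, the error is $O(\tau)$ at index $-L$. It then follows the Lipschitz recursion (7) for $L$ steps, with perturbations $O(\tau)$. At index $0$ it equals $\xi_\nu+O(\tau)$, with the same $\xi_\nu$ in every probe of $\nu$.

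Consider a test of a constraint (6), and let $k,k'$ be the two times assigned to its ball. Lipschitz continuity gives

$$
\|\theta\beta+\zeta_k-\zeta_{k'}\|\le\kappa\|\theta b+e_k-e_{k'}\| .
$$

Take the component along $a$, use (4), and divide by $\theta$. For $\xi=(\xi_\nu-\xi_{\nu'})/\theta$, this yields $F_{b,\beta}(\xi)\le O(\tau/\theta)$. The bound holds for every test of the constraint, and $\|\xi\|\le8\Lambda$. Lemma 4(b) gives

$$
\operatorname{dist}(\xi_\nu-\xi_{\nu'},\theta Te^*)=O(\tau). \tag{11}
$$

For the domain constraints, (11) gives integers $x_\nu\in\{0,\dots,6\}$ with $\xi_\nu=\theta_\nu x_\nu e^*+O(\tau)$. For the other constraints, it places the integer $7x_\nu-x_{\nu'}$ within $O(\tau/\theta)$ of $T$. For small enough $c_1$, this distance is less than one. Hence $x$ is a solution.

If the graph is not 3-colorable, then $x=0$ and $z_K=\chi_{\nu_0}+O(\tau)$. This proves (ii). ∎

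### D. The Dichotomy

We can now answer Problem 1.

**Theorem 3** (Sharp Computational Threshold). *Suppose Assumptions 1 and 2 hold for system (1).*

*(i) If $\mathrm P\ne\mathrm{NP}$, a correct, efficient and polynomially tight observer exists if and only if $\kappa\le\kappa^*$.*

*(ii) Suppose $\mathrm P\ne\mathrm{NP}$ and $\kappa>\kappa^*$, and fix $\alpha\ge1$. Every correct efficient observer returns a state interval of width at least $c_1$ on infinitely many records with $\delta\le K^{-\alpha}$ and $\operatorname{wid}X_\delta\le c_2\delta$.*

*(iii) Suppose ETH holds and $\kappa>\kappa^*$. No correct observer that is $\alpha\delta$-tight for a constant $\alpha$ runs in time $2^{o(\delta^{-n})}$ times a polynomial in the input length. Thus Lemma 3 is optimal up to the constant in the exponent.*

*Proof.* Sufficiency in (i) is Theorem 1. Now let $\kappa>\kappa^*$, and run a correct $\tau$-tight observer on the record of Theorem 2. Suppose

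$$
\max\{\delta,\tau(K,\delta)\}\le\min\{c_1N^{-1/n},\ c_1/(2c_2)\}.
$$

Then the returned state interval has width at least $c_1$ exactly when the graph is 3-colorable.

For a polynomially tight observer, this inequality can be met with $1/\delta$ polynomial in $N$. For $\tau=\alpha\delta$, it can be met with $\delta=\Theta(N^{-1/n})$. Proposition 3 then gives necessity in (i), and also (iii).

For (ii), choose $\delta\le\min\{K^{-\alpha},c_1N^{-1/n}\}$ with $1/\delta$ polynomial in $N$. Correctness forces width at least $c_1$ on all colorable graphs. If the width were below $c_1$ on all but finitely many other graphs, 3-colorability would be in P. ∎

The model in [1] has an augmented state $z=(x,d)$ with $d^+=h(x,d)$, and it bounds each component of $h$ separately. With a linear known part, this structure gives $G^\top A=0$. In that case the threshold reduces to a rank condition.

**Corollary 1** (Unknown Input Dynamics). *Suppose Assumptions 1 and 2 hold for system (1), $G^\top A=0$, and $\mathrm P\ne\mathrm{NP}$. For every $\kappa>0$, a correct, efficient and polynomially tight observer exists if and only if the plant is left invertible. The same holds if each component $h_j$ instead has its own rational Lipschitz bound $\kappa_j>0$.*

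*Proof.* A left-invertible plant has $\kappa^*=\infty$. Otherwise, take a nonzero invisible motion and the last time $t$ with $e_t\ne0$. Multiplying $Ae_t+G\zeta_t=0$ by $G^\top$ gives $\zeta_t=0$, so $\kappa^*=0$. Theorem 3 applies.

For componentwise bounds, rescale the columns of $G$ so that all $\kappa_j$ equal $\kappa$. Values of $h$ are then measured in $\|\cdot\|_\infty$, and Proposition 1 applies to each component.

If the plant is left invertible, then $P=I$ in (2). Write $\hat s_i=(\hat z_i,\hat\eta_i)$ for $0\le i\le K$, and accept a triple when

$$
\|\hat\eta_i-\hat\eta_j\|_\infty\le\kappa\|\hat z_i-\hat z_j\|+2(1+\kappa)\gamma\qquad\text{for all }i,j.
$$

By (2), this rule is correct. For an accepted triple, the map with components $h_j(z)=\min_i(\hat\eta_{i,j}+\kappa\|z-\hat z_i\|)$ fits all the pairs within $O(\gamma)$. Tightness follows as in Theorem 1.

If the plant is not left invertible, repeat Section IV-C with $\zeta^*=0$. Rescale $a$ and $f$ so that $\|a\|_1=1$, and use $\operatorname{sgn}(a)$ in place of $a$ in the definitions of $\beta$ and $s^+$. Except in (5), the proof uses only the triangle inequality for values of $h$ and the bound $|a^\top\eta|\le\|\eta\|_\infty$. In the case covered by (5), we now have $\hat b\perp e^*$. Hence $\|\beta\|_\infty=\kappa|\rho|\le\kappa\|\rho\hat b+te^*\|$, as required. ∎

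## V. Illustrative Example

Consider a sampled position–velocity model with sampling time $T_s>0$, a position sensor, and unknown terms in both equations:

$$
A=\begin{bmatrix}1&T_s\\0&1\end{bmatrix},\qquad G=I,\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
$$

Here $\mathcal S=\{((0,e),(-T_se,\zeta)):e,\zeta\in\mathbb R\}$, so $\kappa^*=T_s$. The matrix $\Sigma(\lambda)$ has full row rank for every $\lambda$, so $m=0$.

The threshold is visible in a single Lipschitz inequality. Take noise-free data and two nonadjacent times. The position difference $\Delta_1$ is known, while the velocity difference $\Delta_2$ is not. The values of $h_1$ differ by $\rho-T_s\Delta_2$ for a known $\rho$. The difference $\Delta_3$ between the values of $h_2$ is affine in the unknown velocities. The inequality reads

$$
(T_s^2-\kappa^2)\Delta_2^2-2\rho T_s\Delta_2+\Delta_3^2\le\kappa^2\Delta_1^2-\rho^2 .
$$

For $\kappa\le T_s$, it is convex. For $\kappa>T_s$, take $\Delta_1=\Delta_3=0$ and $\rho>0$. The inequality becomes the disjunction

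$$
\Delta_2\ge\frac{\rho}{\kappa+T_s}\qquad\text{or}\qquad\Delta_2\le-\frac{\rho}{\kappa-T_s}.
$$

By Theorems 1 and 3, constant noise inflation is achievable in polynomial time for $\kappa<T_s$. For $\kappa>T_s$, it costs $2^{\Theta(\delta^{-2})}$ time under ETH.

If only the velocity equation is uncertain, then $G=[0\ \ 1]^\top$. The plant is left invertible and has no invariant zeros, so constant inflation is efficiently achievable for every $\kappa$.

## VI. Conclusion & Future Work

For the plants considered here, one computable constant decides whether state and model estimation can be both efficient and tight, assuming $\mathrm P\neq\mathrm{NP}$. Up to that constant, the Lipschitz constraints are convex along all invisible motions, and convex programming suffices. Above it, the same motions encode graph coloring.

The observer is not recursive, and the degree of its polynomial running time grows with the plant dimension. The lower bounds use known inputs in all state equations. Natural next questions are the classification under restricted actuation or nonlinear known dynamics, and whether the factor $K^m$ and the square-root loss at $\kappa=\kappa^*$ are necessary.
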